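# Purely recursive relative estimation: universality and a hierarchy of rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimators of a positive quantity that store nothing but their current value and whose updates commute with a change of unit. The observations are i.i.d., and their logarithm has a smooth density with exponential tails. We prove that every scale-equivariant functional that can be estimated consistently from the whole sample can also be estimated, almost surely, by such a recursion. Suppose next that the functional is the simple, globally attracting root of an estimating equation in $k$ observations, subject to a growth condition, and that its level sets have algebraic degree $k$. Then the best exponent of almost sure convergence is exactly $1/(2+2\lceil\log_2k\rceil)$. The impossibility part covers all measurable, time-dependent and randomized updates. Given enough moments, the exponent is $1/2$ for the best relative-error predictor, $1/4$ for the standard deviation and $1/6$ for the fourth root of the fourth central moment, while the expected shortfall admits no polynomial rate. We deduce a converse to the Robbins–Monro method: a continuous functional whose exponent exceeds $1/4$ has convex level sets. Upper and lower bounds, which do not match in general, follow for kernel regression.

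**Keywords:** stochastic approximation, recursive estimation, relative error, elicitability, Lie brackets

**MSC:** 62L20, 62L12, 62G05, 62G08

## 1 Introduction

The predictor of a positive response that minimizes the mean squared relative error is $\mathbb E[Y^{-1}|X=x]/\mathbb E[Y^{-2}|X=x]$ [15]. Jones et al. [12] estimated it by kernel smoothing, and Slaoui and Khardani [19] proposed a version for data streams. In [19], an estimator is called recursive when its new value is determined by its previous value and the incoming observation. The estimator of [19] does not quite meet this definition, since it is a quotient of two recursions and both must be stored. The algorithms of Robbins and Monro [18] and Révész [17] do meet it, but they apply to roots of equations that are linear in the distribution.

We ask which quantities can be estimated when the estimate is the only thing stored, and how fast. Some restriction is needed, since the past could otherwise be hidden in remote decimal places of the estimate. The relative error criterion supplies a natural one: the update should not depend on the unit of measurement. We impose no other.

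A functional defined by a linear equation has convex level sets. This property is necessary for a functional to minimize an expected loss [9, 14], and it is sufficient under regularity conditions [20]. The variance and the expected shortfall lack it. The known remedies are to carry auxiliary parameters [1, 8] or to use several observations at once [5, 10], and level sets that are algebraic varieties appear in [5]. Both remedies require extra storage. A separate literature counts bits of memory [4, 16, 21]. As far as we know, none of these works determines what is possible when only the estimate is stored.

We find that, for smooth densities, convex level sets are not needed for consistency but are needed for speed. Small deliberate oscillations of the estimate can serve as a temporary memory. Each level of nested oscillations doubles the degree of the equations that can be solved, at a fixed cost in the rate. Our main work is to prove that no measurable update can do better.

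Generating Lie brackets by oscillations is classical in control theory [7, 13]. Nested commutators underlie the theorems of Barrington [2] and of Ben-Or and Cleve [3], and the Solovay–Kitaev algorithm [6]. We borrow these ideas for the construction. Their use for estimation, and the matching impossibility theorem, appear to be new.

Section 2 presents the estimators. Section 3 states the assumptions and results, and Section 4 gives examples. Section 5 concludes, and Section 6 contains the proofs.

## 2 Presentation of estimates

Let $Y_1,Y_2,\dots$ be positive observations, and let $U_1,U_2,\dots$ be auxiliary random variables. An update that commutes with a common rescaling of the estimate and the observation has the following form.

**Definition 1.** A *pure recursion* is a sequence $r_n=r_{n-1}G_n(Y_n/r_{n-1},U_n)$, where $r_0>0$ is a constant and the $G_n$ are arbitrary positive measurable functions.

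With $W_n=\log Y_n$ and $\theta_n=\log r_n$, this reads
$$\theta_n=\theta_{n-1}+g_n(W_n-\theta_{n-1},U_n).\tag{1}$$
Small errors in $\theta_n$ are relative errors in $r_n$.

Many small steps $\theta\leftarrow\theta+\gamma\varphi(W-\theta)$ approximately follow the flow of the field $b_\varphi(\theta)=\mathbb E\varphi(W-\theta)$, which is linear in the law of $W$. Following $V_1,V_2,-V_1,-V_2$ in turn, each for a time $\epsilon$, produces the displacement $\epsilon^2[V_1,V_2]+O(\epsilon^3)$, where
$$[V_1,V_2]=V_1V_2'-V_1'V_2 .$$
A *bracket of depth* $0$ is a field $b_\varphi$. A bracket of depth $D+1$ is $[V_1,V_2]$ with $V_1,V_2$ of depth $D$. The fields $b_\varphi$ that occur in a bracket are its *leaves*.

For instance, take $\varphi_1(w)=e^w$, $\varphi_2(w)=we^w$ and $\varphi_3(w)=e^{2w}-1$. With $r=e^\theta$,
$$[b_{\varphi_1},b_{\varphi_2}]+b_{\varphi_3}=\operatorname{Var}(Y)/r^2-1 .$$
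This drift leads to the standard deviation although the mean is never stored. Heuristically, oscillations of amplitude $\epsilon$ multiply the noise by $1/\epsilon$, so the error is of order $\epsilon+\epsilon^{-1}n^{-1/2}$, which is at best $n^{-1/4}$.

## 3 Assumptions and main results

Fix $a>0$, and let $\rho$ be the probability density proportional to $(\cosh w)^{-a}$. Let $\mathcal P$ be the set of $C^\infty$ probability densities $p$ such that
$$\inf p/\rho>0,\qquad \sup|p^{(m)}|/\rho<\infty\quad\text{for all }m\ge0 .$$
Since $\rho(w+\theta)\le e^{a|\theta|}\rho(w)$, the convex set $\mathcal P$ is invariant under translations. The target is $e^{T(p)}$. We use the following assumptions.

**(A1)** The $W_n$ are i.i.d. with density $p\in\mathcal P$. The $U_n$ are i.i.d. with a fixed law and are independent of $(W_n)$.

**(A2)** $T:\mathcal P\to\mathbb R$ satisfies $T(p(\cdot-t))=T(p)+t$.

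**(A3)$_k$** There is a Borel function $\psi$ on $\mathbb R^k$, with $|\psi(w)|\le C\exp(a'\sum_i|w_i|)$ and $0\le 2a'<a$, such that for every $p\in\mathcal P$ the function
$$F_p(\theta)=\mathbb E\,\psi(W_1-\theta,\dots,W_k-\theta)$$
is positive for $\theta<T(p)$, negative for $\theta>T(p)$, and satisfies $F_p'(T(p))<0$.

**Definition 2.** The *exponent* $\beta(T)$ is the supremum of the $\beta>0$ for which some pure recursion satisfies $\theta_n-T(p)=O(n^{-\beta})$ almost surely, for every $p\in\mathcal P$. It is $0$ if there is no such $\beta$.

A *simplex* is the convex hull $\mathcal S$ of finitely many affinely independent elements of $\mathcal P$. A polynomial on $\mathcal S$ is a polynomial in affine coordinates. We write $\mathcal L_\theta=\{p\in\mathcal S:T(p)=\theta\}$.

**Definition 3.** We say that $\deg T>k$ if there are a simplex $\mathcal S$ on which $T$ is continuous, and an open interval of levels $\theta$, such that at each of these levels no nonzero polynomial of degree at most $k$ vanishes on $\mathcal L_\theta$. The *degree* $\deg T$ is the least $k\ge1$ for which this fails, or $\infty$ if there is none.

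Finally, put
$$\beta_k=\frac1{2+2\lceil\log_2k\rceil},\qquad\beta_\infty=0 .$$

### Discussion of the assumptions

Assumption (A1) makes the law of a residual depend smoothly on the current estimate. It gives $Y$ moments of all orders in $(-a,a)$. Assumption (A2) is scale equivariance of the target. Assumption (A3)$_1$ is the usual Robbins–Monro setting, and (A3)$_k$ allows an equation in $k$ observations.

Assumption (A3)$_k$ implies $\deg T\le k$. Indeed, $p\mapsto F_p(\theta)$ is a polynomial of degree at most $k$ whose zero set is $\mathcal L_\theta$, and it vanishes identically on $\mathcal S$ for at most one $\theta$.

### 3.1 Results on pure recursions

The first result says that the memory constraint does not affect consistency.

**Theorem 1 (Universality).** Assume (A1)–(A2). Suppose that some Borel statistics $t_n(W_1,\dots,W_n)$ converge in probability to $T(p)$ for every $p\in\mathcal P$. Then there is a nonrandomized pure recursion such that $\theta_n\to T(p)$ almost surely for every $p\in\mathcal P$.

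The next two results determine its effect on the rate.

**Theorem 2 (Attainable rates).** Under (A1), (A2) and (A3)$_k$, we have $\beta(T)\ge\beta_k$. Nonrandomized recursions suffice.

**Theorem 3 (Unattainable rates).** Under (A1)–(A2), we have $\beta(T)\le\beta_{\deg T}$.

Together they give the exact exponent.

**Corollary 1.** If (A1), (A2) and (A3)$_k$ hold and $\deg T=k$, then
$$\beta(T)=\frac1{2+2\lceil\log_2k\rceil}.$$

**Corollary 2 (A converse to the Robbins–Monro method).** Assume (A1)–(A2), and let $T$ be continuous on every simplex. If $\beta(T)>1/4$, then every level set $\{p\in\mathcal P:T(p)=\theta\}$ is convex.

### 3.2 Results on regression

Now let $(X_n,W_n)$ be i.i.d. with density $f(x',w)$ on $\mathbb R^d\times\mathbb R$, and fix a point $x$. We allow updates (1) with $U_n=X_n$, and replace (A1) by the following assumption.

**(A4)** We have $\mathbb EW^2<\infty$, and $f(x,\cdot)$ is a positive multiple of some $p_x\in\mathcal P$. For $x'$ near $x$, $f$ is $C^\infty$ in $w$ and $C^2$ in $x'$. Each derivative $\partial_w^mf$, $m\ge0$, and each derivative of order at most two in $x'$, is bounded there by a multiple of $\rho(w)$.

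**Corollary 3.** Assume (A2).

1. Under (A3)$_k$, for every $\beta<2/(d+4+4\lceil\log_2k\rceil)$, some pure recursion satisfies $\theta_n-T(p_x)=O(n^{-\beta})$ almost surely in every model satisfying (A4).
2. No pure recursion has this property with $\beta>\beta_{\deg T}$.

For the relative regression function, $k=1$, and part 1 gives every exponent below the exponent $2/(d+4)$ of [19] while storing a single number. For the conditional standard deviation, part 2 puts that exponent out of reach when $d\le3$.

## 4 Examples

**Proposition 1.** Under (A1), the exponents are as follows.

| Target $e^{T}$ | Condition | $\beta(T)$ |
|---|---|---|
| Relative-error predictor $\mathbb EY^{-1}/\mathbb EY^{-2}$ | $a>4$ | $1/2$ |
| Standard deviation | $a>4$ | $1/4$ |
| Gini mean difference $\mathbb E\lvert Y_1-Y_2\rvert$ | $a>2$ | $1/4$ |
| $(\mathbb E(Y-\mathbb EY)^k)^{1/k}$, $k$ even | $a>2k$ | $\beta_k$ |
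| Expected shortfall (mean above the upper $\alpha$-quantile, $0<\alpha<1$) | $a>1$ | $0$ |

The expected shortfall nevertheless has a strongly consistent pure recursion.

Thus each of the values $1/2,1/4,1/6,\dots$ occurs when $a$ is large enough. The sixth and eighth central moments have the same exponent $1/8$, whereas the tenth has exponent $1/10$.

## 5 Conclusion

For smooth densities, storing only a scale-equivariant estimate costs nothing in consistency. Under the assumptions of Corollary 1, its cost in speed is determined by the binary logarithm of the algebraic degree of the target.

Our results concern exponents of almost sure convergence. They do not settle logarithmic factors, rates in probability, or the gap between the two parts of Corollary 3. The constructions establish what is attainable and have not been tuned for practical use.

## 6 Proofs

For a smooth function on an interval $I$, put $\|u\|_{m,I}=\sum_{i\le m}\sup_I|u^{(i)}|/i!$. This norm is submultiplicative. We omit $I$ when $I=\mathbb R$. The constants $c,C>0$ may change from line to line.

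Besides Doob's inequality, we use two martingale facts from [11, Chapter 2].

- A martingale starting at zero satisfies $\mathbb EZ^4\le C(\mathbb E\langle Z\rangle^2+\mathbb E\max|\Delta Z|^4)$, where $\langle Z\rangle$ is its predictable quadratic variation.
- Almost surely, adapted events occur finitely often exactly when the sum of their conditional probabilities is finite (Lévy's Borel–Cantelli lemma).

We begin with two lemmas.

**Lemma 1.** Let $\Phi_i=\mathrm{id}+u_i$ and $\Psi_i=\Phi_i\circ\dots\circ\Phi_1$, with $\Psi_0=\mathrm{id}$. Suppose that $\Psi_i(I)\subset I^+$ for $i<N$, and that $\delta=\sum_{i\le N}\|u_i'\|_{m,I^+}\le1$. Then $\|\Psi_N'-1\|_{m,I}\le C_m\delta$.

*Proof.* We have $\Psi_N'=\prod_i(1+u_i'\circ\Psi_{i-1})$. By induction on $m$, the derivatives of the $\Psi_i$ of orders $1,\dots,m$ are bounded. Hence $\|u_i'\circ\Psi_{i-1}\|_{m,I}\le C_m\|u_i'\|_{m,I^+}$, and $\|\Psi_N'-1\|_{m,I}\le e^{C_m\delta}-1$. ∎

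We compare random and deterministic trajectories as follows. Suppose that $\theta_i=\Phi_i(\theta_{i-1})+\zeta_i$ for $s<i\le t'$, where $t'\le t$, and put $S_i=\Phi_t\circ\dots\circ\Phi_{i+1}$. Suppose also that $\|S_i-\mathrm{id}\|_2\le1/2$ on an interval containing $\theta_i$ and $\Phi_i(\theta_{i-1})$. Taylor's formula and telescoping give
$$\Big|S_{t'}(\theta_{t'})-S_s(\theta_s)-\sum_{s<i\le t'}A_i\zeta_i\Big|\le\sum_{s<i\le t'}\zeta_i^2,\tag{2}$$
where $A_i=S_i'(\Phi_i(\theta_{i-1}))\in[1/2,3/2]$ is predictable.

**Lemma 2.** Given $D$, there are constants $m,C$ with the following property. Let $\xi_1,\xi_2,\dots$ be i.i.d. Let $V$ be a sum of $q\le Q$ brackets of depth $D$, with leaves $b_\varphi(\theta)=\mathbb E\varphi(\theta,\xi_1)$ satisfying
$$\|b_\varphi\|_m\le Q,\qquad\sup_\theta\mathbb E\varphi(\theta,\xi_1)^2\le Q^2H .$$
Let $H,\Gamma,M$ be positive integers with $M\ge CQ^C$.

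Then there is a list of $4^Dq\Gamma HM^{2D+2}$ updates $\theta\leftarrow\theta+\gamma\varphi(\theta,\xi_i)$, arranged in $\Gamma M$ rounds, that depends only on the bracket expression and on $H,\Gamma,M$. For any initial state $y_0$, there are random variables $y_1,\dots,y_{\Gamma M},\Delta$ such that
$$\mathbb E\Delta\le CQ^C\Gamma/M,\qquad|y_i-y_{i-1}-V(y_{i-1})/M|\le\Delta/M,$$
and all states of round $i$ lie within $\Delta$ of $y_i$.

*Proof.* Put $\epsilon=1/M$, and write $O^*(z)$ for a quantity bounded by $CQ^Cz$. For functions, the bound is in a norm $\|\cdot\|_{m'}$ of fixed order. Each step below uses finitely many further derivatives, which determines $m$.

*Words.* A letter $(\varphi,\pm)$ stands for the flow of $b_\varphi$ over time $\pm\epsilon$. Words are read from left to right. The inverse of a word reverses its order and signs, so it represents the exact inverse map. Define
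$$\mathbf w(b_\varphi)=(\varphi,+),\qquad\mathbf w([V_1,V_2])=\big(\mathbf w(V_1)\mathbf w(V_2)\mathbf w(V_1)^{-1}\mathbf w(V_2)^{-1}\big)^M .$$
A bracket of depth $D$ has a word of $(4M)^D$ letters.

We claim that the word of a bracket $V_0$ represents $\mathrm{id}+\epsilon V_0+O^*(\epsilon^2)$, and that each of its segments represents $\mathrm{id}+O^*(\epsilon)$. Segments may include fractions of letters.

This is clear at depth zero. Let $\Phi=\mathrm{id}+u_1$ and $\Psi=\mathrm{id}+u_2$ be the maps of $\mathbf w(V_1)$ and $\mathbf w(V_2)$. Taylor's formula gives $\Psi\circ\Phi-\Phi\circ\Psi=[u_1,u_2]+O^*(\epsilon^3)$. Since $(\Phi\circ\Psi)^{-1}$ has derivative $1+O^*(\epsilon)$,
$$\Psi^{-1}\circ\Phi^{-1}\circ\Psi\circ\Phi=\mathrm{id}+\epsilon^2[V_1,V_2]+O^*(\epsilon^3).$$
By Lemma 1, the first $M$ iterates of this map are $\mathrm{id}+O^*(\epsilon)$. Summing their increments shows that the $M$-th iterate is $\mathrm{id}+\epsilon[V_1,V_2]+O^*(\epsilon^2)$. Any segment consists of one such iterate and a bounded number of segments of lower depth or their inverses. This proves the claim.

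*Implementation.* A round is the concatenation of the $q$ words. Its map is $\mathrm{id}+\epsilon V+O^*(\epsilon^2)$, and its segments are $\mathrm{id}+O^*(\epsilon)$. Implement each letter by $HM^{D+1}$ updates with $\gamma=\pm\epsilon/(HM^{D+1})$. Over all rounds,
$$H\sum\gamma^2=4^Dq\Gamma\epsilon^2 .$$
Each update equals the exact flow over time $\gamma$, plus a martingale difference of conditional variance at most $\gamma^2Q^2H$, plus an error $O(Q^2\gamma^2)$.

Apply (2) in each round. The linear terms form one martingale $Z$, with $\mathbb E\max|Z|^2=O^*(\Gamma\epsilon^2)$. The absolute values of the remainders have a sum $R$ with $\mathbb ER=O^*(\Gamma\epsilon^2)$. If $x_i$ is the state after round $i$, then
$$x_i=x_{i-1}+\epsilon V(x_{i-1})+e_i,\qquad\max_i\Big|\sum_{i'\le i}e_{i'}\Big|\le O^*(\Gamma\epsilon)+\max|Z|+R .$$
Within round $i$, the state is at distance at most $O^*(\epsilon)+2\max|Z|+R$ from $x_{i-1}$. Put $y_i=x_i-\sum_{i'\le i}e_{i'}$. Then $y_i-y_{i-1}=\epsilon V(x_{i-1})$, and $V$ has Lipschitz constant $O^*(1)$. The lemma follows with $\Delta=CQ^C(\Gamma\epsilon+\max|Z|+R)$. ∎

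Products of moments can be written as brackets. For complex $z$, let $m_z(\theta)=\mathbb Ee^{z(W-\theta)}$. Given $z_1,\dots,z_k$ with $k=2^D$, put $m_A=\prod_{i\in A}m_{z_i}$ and $z_A=\sum_{i\in A}z_i$. Since $m_A'=-z_Am_A$,
$$[m_A,m_{A'}]=(z_A-z_{A'})\,m_Am_{A'} .\tag{3}$$
Call $(z_1,\dots,z_k)$ *nonresonant* if $z_A\ne z_{A'}$ for all disjoint nonempty $A,A'$. In that case, repeated halving of $\{1,\dots,k\}$ writes $\lambda\prod_im_{z_i}$ as a complex bracket of depth $D$. One leaf carries the constant $\lambda$ divided by $k-1$ differences $z_A-z_{A'}$. By multilinearity, the real part is a sum of at most $2^k$ real brackets. Their leaves come from real and imaginary parts of multiples of $e^{z_iw}$, which do not depend on $p$.

### 6.1 Proof of Theorem 1

Replace $t_k$ by $w_1+t_{k-1}(w_2-w_1,\dots,w_k-w_1)$. Conditioning on $W_1$ and using (A2) shows that this statistic is still consistent. So we may assume that $t_k$ is translation equivariant. Let $\operatorname{cl}$ denote clipping to $[-1,1]$. Then
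$$\mathbb E\operatorname{cl}t_k(W_1-\theta,\dots,W_k-\theta)\to\operatorname{cl}(T(p)-\theta)\quad\text{uniformly in }\theta .$$

The recursion runs in stages $l=1,2,\dots$. At stage $l$, put $k=2^l$. Choose a real trigonometric sum $\psi_l$ with nonresonant frequency vectors such that
$$|\psi_l|\le1,\qquad\int|\psi_l-\operatorname{cl}t_k|\,\rho^{\otimes k}\le e^{-kl^3}.$$
To obtain it, take a Fejér mean of $\operatorname{cl}t_k$ on a large cube and multiply it by $\cos(\omega\cdot w)$, with $\omega$ small and generic.

Let $V_l(\theta)=\mathbb E\psi_l(W_1-\theta,\dots,W_k-\theta)$. For $|\theta|\le l^2$ we have $p(w+\theta)\le C_pe^{al^2}\rho(w)$. Therefore
$$|V_l|\le1,\qquad\sup_{|\theta|\le l^2}|V_l(\theta)-\operatorname{cl}(T(p)-\theta)|\to0 .$$
By (3), $V_l$ is a finite sum of brackets of depth $l$, whose leaves satisfy bounds independent of $p$. Apply Lemma 2 with $H=\Gamma=1$, and with $M$ so large that $\mathbb E\Delta\le4^{-l}$.

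Almost surely, $\Delta\le2^{-l}$ at all late stages. Each late stage then moves the state by at most $2$, so eventually the state stays in $[-l^2,l^2]$.

The map $z\mapsto z-\min(z,1)/M$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Its $M$-th iterate is at most $z-\frac12\min(z,1)$. Hence the distance $d_l$ to $T(p)$ at the start of stage $l$ satisfies
$$d_{l+1}\le d_l-\tfrac12\min(d_l,1)+o(1).$$
Thus $d_l\to0$. During stage $l$ the distance is at most $d_l+o(1)$, which proves the theorem. ∎

### 6.2 Proof of Theorem 2

Add dummy variables so that $k=2^D$, where $D$ is the original value of $\lceil\log_2k\rceil$. Fix a small $\eta>0$. At stage $l$, put
$$M=2^l,\qquad L=\Gamma=l^2,\qquad I_l=[-3\sqrt l,3\sqrt l].$$
Constants multiplying $\eta$ in exponents depend only on $k$.

**Step 1: approximation by brackets.** Let
$$\chi(w)=e^{a'w}+e^{-a'w},\qquad\tilde\psi(w)=\psi(w)\Big/\prod_i\chi(w_i),\qquad q_\theta(w)=\chi(w)p(w+\theta).$$
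The function $\tilde\psi$ is bounded, $F_p(\theta)=\int\tilde\psi\,q_\theta^{\otimes k}$, and
$$|q_\theta^{(m)}(w)|\le C_me^{a|\theta|}e^{-(a-a')|w|}.$$
Put $\hat q_\theta(\omega)=\int q_\theta(w)e^{\mathrm i\omega w}dw$ and $\omega_{i,\nu}=2\pi(\nu+2^{-i-1})/L$ for $1\le i\le k$. Poisson summation gives
$$\frac1L\sum_{\nu\in\mathbb Z}\hat q_\theta(\omega_{i,\nu})e^{-\mathrm i\omega_{i,\nu}w}=\sum_{\nu\in\mathbb Z}q_\theta(w+\nu L)e^{\mathrm i\omega_{i,0}\nu L}.$$
Let $\theta\in I_l$ and $|w|\le L/2$. The terms with $|\nu|>M^\eta$ on the left, and those with $\nu\ne0$ on the right, have sums smaller than any power of $1/M$. The same is true of the integral of $|\tilde\psi|q_\theta^{\otimes k}$ outside $[-L/2,L/2]^k$. Consequently, uniformly on $I_l$,
$$F_p(\theta)=\operatorname{Re}\sum_{\max|\nu_i|\le M^\eta}\lambda_\nu\prod_{i=1}^k\hat q_\theta(\omega_{i,\nu_i})+O(1/M).\tag{4}$$
The $\lambda_\nu$ are normalized Fourier integrals of $\tilde\psi$ over the cube. They are bounded and independent of $p$.

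Now $\hat q_\theta(\omega)=m_{a'+\mathrm i\omega}(\theta)+m_{-a'+\mathrm i\omega}(\theta)$. A nonempty signed sum of distinct numbers $2^{-i-1}$ has absolute value in $[2^{-k-1},1/2)$. Hence every product in (4) is nonresonant, with $|z_A-z_{A'}|\ge c/L$. By (3), the sum in (4) is a sum of $O(M^{k\eta})$ real brackets of depth $D$.

For the analysis only, multiply the increments by a smooth cutoff in $\theta$ that equals $1$ on $I_l$ and vanishes at distance $1$ from it. Since $2a'<a$ and $e^{C\sqrt l}=M^{o(1)}$, Lemma 2 applies at all late stages, with $H=1$ and $Q=C_pM^{C\eta}$.

**Step 2: the recursion.** Stage $l$ begins with one reset step: if $|W-\theta|>\sqrt l$, replace $\theta$ by $W$. It then performs the list of updates of Lemma 2, without the cutoff. This is a pure recursion.

By Markov's inequality and the Borel–Cantelli lemma, almost surely, at all late stages:

- the reset observation satisfies $|W-T(p)|\le\sqrt l/4$;
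- $\Delta\le M^{-1+C\eta}$.

After the reset step, the state is therefore within $5\sqrt l/4$ of $T(p)$.

On $I_l$, the Lipschitz constant of $F_p$ is $M^{o(1)}$. By (A3)$_k$, the map $y\mapsto y+F_p(y)/M$ thus does not increase the distance to $T(p)$. Lemma 2 and (4) show, by induction over the rounds, that the distance grows by at most $\delta_l=M^{-1+C\eta}$ during the rest of the stage. In particular the state remains in $I_l$, so the cutoff is inactive.

The $\delta_l$ are summable. If a reset occurs at a sufficiently late stage $l$, the distance stays below $\sqrt l/4+1$ from then on, and no further reset occurs. In every case, therefore, there are finitely many resets and the trajectory is bounded.

On a bounded set, (A3)$_k$ gives $(T(p)-y)F_p(y)\ge c(T(p)-y)^2$. Each round then contracts the distance by a factor $1-c/M$, up to the errors already counted. At the end of stage $l$, the distance is at most $Ce^{-cl^2}+\delta_l$. It follows that the distance is $O(M^{-1+C\eta})$ throughout stage $l$.

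Stage $l$ ends by time $M^{2D+2+C\eta}$ when $l$ is large. Hence
$$\theta_n-T(p)=O\big(n^{-(1-C\eta)/(2D+2+C\eta)}\big)\quad\text{almost surely.}$$
Since $\eta$ is arbitrary, $\beta(T)\ge1/(2D+2)$. ∎

### 6.3 Proof of Theorem 3

We prove that $\beta(T)\le1/2$ always, and that
$$\deg T>2^j\quad\Longrightarrow\quad\beta(T)\le\frac1{2j+4}\qquad(j\ge0).\tag{5}$$
These two statements imply the theorem.

Suppose that (5) fails, and let $\mathcal S$ be a simplex as in Definition 3. There are a pure recursion and $\beta>1/(2j+4)$ such that the events
$$\mathcal E_N(p)=\{|\theta_i-T(p)|\le i^{-\beta}\text{ for all }i\ge N\}$$
satisfy $\mathbb P_p(\mathcal E_N(p))\to1$ for every $p\in\mathcal P$.

The idea is that, over suitable blocks of time, the mean displacement is close to a polynomial of degree $2^j$ in $p$. It is small on the level set, so it must be small on the whole simplex. The recursion then cannot correct its errors.

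**Step 1: uniformity on an interval.** The function $p\mapsto\mathbb P_p(\mathcal E_N(p))$ is upper semicontinuous on $\mathcal S$. Indeed, it is the infimum of its finite-horizon versions. These are upper semicontinuous because the inequalities are closed, $T$ is continuous, and the law of finitely many observations is continuous in total variation.

Let $\pi_1,\dots,\pi_J$ be a basis of the polynomials of degree at most $2^j$ on $\mathcal S$. Let $\Theta_N$ be the set of $\theta$ for which there are $p_1,\dots,p_J\in\mathcal L_\theta$ with
$$|\det(\pi_i(p_{i'}))|\ge1/N,\qquad\mathbb P_{p_i}(\mathcal E_N(p_i))\ge3/4\quad(1\le i\le J).$$
The sets $\Theta_N$ are closed, by compactness, and they cover the interval of Definition 3. By Baire's theorem, some $\Theta_N$ contains a bounded open interval $I_1$. For $\theta\in I_1$ and the corresponding $p_i$, Cramer's rule gives
$$\sup_{\mathcal S}|\pi|\le C\max_i|\pi(p_i)|\qquad(\deg\pi\le2^j),\tag{6}$$
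with $C$ independent of $\theta$. Fix $\theta^*\in I_1$ and one of its points $p^*=p_1$.

The same Baire argument applies to the translates of a single density, for any attainable $\beta$. It gives an interval of translates on which $\mathbb P(\mathcal E_N)\ge3/4$. Two of them at distance $3n^{-\beta}$ could then be distinguished from $n$ observations, with both error probabilities at most $1/4$. Since the Fisher information for translation is finite, this forces $\beta\le1/2$. Thus $\beta(T)\le1/2$.

**Step 2: mean maps.** Let $n\ge N$ be a power of two, and put $\epsilon=n^{-\beta}$. For $n<i\le2n$, define
$$\bar g_i=g_i\mathbf 1\{|g_i|\le2\epsilon\}.$$
On $\mathcal E_N(p)$, this truncation changes no increment.

Let $c_i$ and $\sigma_i^2$ be the mean and variance of $\bar g_i(W,U)$ when $W$ has density $\rho$. Thus $|c_i|,\sigma_i\le2\epsilon$. Put
$$b_i(p,\theta)=\int\mathbb E\bar g_i(w,U)\,p(w+\theta)\,dw,\qquad\Phi_i(\theta)=\theta+b_i(p,\theta).$$
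The function $b_i$ is affine in $p$. From now on, norms include a supremum over $p\in\mathcal S$. The definition of $\mathcal P$ gives
$$\|b_i-c_i\|_{m,I_1}\le C_m\sigma_i,\qquad c\sigma_i^2\le\operatorname{Var}_p\bar g_i(W-\theta,U)\le C\sigma_i^2\quad(\theta\in I_1).\tag{7}$$
No regularity of $g_i$ is needed here, because the derivatives fall on $p$.

For a block of times $B=(s,t]$, write
$$\Phi_B=\Phi_t\circ\dots\circ\Phi_{s+1}=\mathrm{id}+u_B,\qquad\ell(B)=\sum_{i\in B}\sigma_i,\qquad v(B)=\sum_{i\in B}\sigma_i^2 .$$
Call $B\subset(n,2n]$ *quiet* if $v(B)\le\epsilon^2\log n$. Sub-blocks of quiet blocks are quiet. By Cauchy–Schwarz, a quiet block satisfies
$$\ell(B)\le\epsilon\sqrt{n\log n}.\tag{8}$$

Below, $I$ denotes an arbitrary compact subinterval of $I_1$. Suppose that all sub-blocks $B'$ of $B$ satisfy $\|u_{B'}\|_2\le1/2$ on a neighbourhood of $I$. Put
$$\zeta_i=\mathbf 1\{\theta_{i-1}\in I\}\big(\bar g_i(W_i-\theta_{i-1},U_i)-b_i(p,\theta_{i-1})\big),$$
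and let $Z_{t'}=\sum_{s<i\le t'}A_i\zeta_i$ and $R=\sum_{i\in B}\zeta_i^2$. Then $Z$ is a martingale. For large times, (2) and (7) give
$$\mathbb EZ_t^2+\mathbb ER\le Cv(B),\qquad|\Phi_{(t',t]}(\theta_{t'})-\Phi_B(\theta_s)-Z_{t'}|\le R.\tag{9}$$
The second inequality holds up to and including the first exit from $I$, provided that no increment has been truncated. The first also holds conditionally on the past at time $s$.

**Step 3: a polynomial approximation.** Write $x\preceq y$ if, for every $\eta'>0$, we have $x\le n^{\eta'}y$ for all large $n$, uniformly over the blocks under consideration.

Let $e_{h,m}(B)$ be the distance, in $\|\cdot\|_{m,I}$, from $u_B$ to the polynomials in $p$ of degree at most $2^h$ whose coefficients are smooth in $\theta$.

*Claim.* Let $\delta$ be a negative power of $n$. Consider a family of blocks in $(n,2n]$ that is closed under taking sub-blocks, and suppose that $\|u_B\|_{m,I}\preceq\delta$ on this family for all $m$ and $I$. Then, for all $h,m\ge0$ and all $I$,
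$$e_{h,m}(B)\preceq\delta^{h+1}\ell(B).\tag{10}$$

First note that
$$\|u_B'\|_{m,I}\preceq\ell(B).\tag{11}$$
This follows from (7) and Lemma 1 when $\ell(B)$ is below a small constant, and from the hypothesis otherwise.

We prove (10) by induction on $h$, for all $m$ at once. Split $B$ into consecutive blocks $B_1,B_2$ of nearly equal cardinality, with displacements $u_1,u_2$. Taylor's formula gives
$$u_B=u_1+u_2+\sum_{i=1}^h\frac{u_2^{(i)}u_1^i}{i!}+\frac{u_1^{h+1}}{h!}\int_0^1(1-z)^hu_2^{(h+1)}(\cdot+zu_1)\,dz .$$
By (11), applied on a slightly larger interval, the last term has norm $\preceq\delta^{h+1}\ell(B)$.

In the $i$-th term of the sum, replace $u_1$ and $u_2$ by nearly best approximations of degree $2^{h-i}$ in the norm of order $m+i$. These approximations have norm $\preceq\delta$. The resulting product has degree at most
$$(i+1)2^{h-i}\le2^h .$$
By the induction hypothesis, the replacement error is $\preceq\delta^i\delta^{h-i+1}\ell(B)$. Therefore
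$$e_{h,m}(B)\le e_{h,m}(B_1)+e_{h,m}(B_2)+\Delta(B),\qquad\Delta(B)\preceq\delta^{h+1}\ell(B).$$
A single step has $e_{h,m}=0$, since $b_i$ is affine in $p$. The binary subdivision of $B$ has $O(\log n)$ levels, and $\ell$ is additive on each level. Summation proves (10).

**Step 4: quiet blocks are close to the identity.** Let $\mathsf H(\kappa)$ be the following statement: for all $m$ and $I$,
$$\|u_B\|_{m,I}\preceq\epsilon\quad\text{over the quiet blocks with }\ell(B)\le\epsilon^{-\kappa}.$$
We prove $\mathsf H(\kappa)$ for $-1\le\kappa<j$.

Suppose first that $\ell(B)\le\epsilon$. On $\mathcal E_N(p^*)$, the increments in $B$ have a sum of absolute value at most $2\epsilon$. Moreover,
$$\mathbb E_{p^*}\sum_{i\in B}\mathbf 1\{\theta_{i-1}\in I_1\}\,|\bar g_i(W_i-\theta_{i-1},U_i)-c_i|\le C\epsilon .$$
Since $\mathbb P_{p^*}(\mathcal E_N(p^*))\ge3/4$, Markov's inequality gives $|\sum_{i\in B}c_i|\le C\epsilon$. The same holds for every initial segment of $B$. Together with (7) and Lemma 1, this proves $\mathsf H(-1)$.

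Now assume $\mathsf H(\kappa)$. Any block $B$ can be cut greedily into at most $1+2\epsilon^\kappa\ell(B)$ pieces, each of which is a single step or has $\ell\le\epsilon^{-\kappa}$. Single steps have norm $O(\epsilon)$. By Lemma 1, quiet blocks therefore satisfy
$$\|u_B\|_{m,I}\preceq\epsilon+\epsilon^{1+\kappa}\ell(B),\tag{12}$$
whenever the right side is bounded by a fixed negative power of $n$.

Let $0<\eta<1$ satisfy $\kappa+\eta\le j-(j+1)\eta$, and consider the quiet blocks with $\ell(B)\le\epsilon^{-\kappa-\eta}$. By (12), Step 3 applies with $\delta=\epsilon^{1-\eta}$. It gives
$$e_{j,0}(B)\preceq\epsilon^{(j+1)(1-\eta)-\kappa-\eta}\le\epsilon.\tag{13}$$

Fix $\theta\in I$ and one of the corresponding densities $p_i\in\mathcal L_\theta$ from Step 1. Apply (9) on a slightly larger interval. With positive probability, $\mathcal E_N(p_i)$ holds and $|Z_t|+R\le C\epsilon\sqrt{\log n}$. On this event, $\theta_s$ and $\theta_t$ are within $\epsilon$ of $\theta$. Since $\Phi_B$ is $2$-Lipschitz, we obtain the deterministic bound
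$$|u_B(p_i,\theta)|\le C\epsilon\sqrt{\log n}.$$
Thus the approximating polynomial in (13) is $\preceq\epsilon$ at $p_1,\dots,p_J$. By (6), it is $\preceq\epsilon$ on all of $\mathcal S$. Hence $\|u_B\|_{0,I}\preceq\epsilon$.

For each fixed $m'$, (12) gives $\|u_B\|_{m',I}\le1$ when $n$ is large. The interpolation inequality
$$\|u\|_{m,I}\le C\|u\|_{0,I}^{1-m/m'}\|u\|_{m',I}^{m/m'},$$
with $m'$ arbitrarily large, now yields $\mathsf H(\kappa+\eta)$. Finitely many such steps, with $\eta$ small, reach any $\kappa<j$.

Since $\beta>1/(2j+4)$, we can choose $\kappa<j$ with $\beta(2+\kappa)>1/2$. By (8) and (12), there is $c_0>0$ such that, for large $n$,
$$\|u_B\|_{2,I}\le n^{-c_0}\quad\text{for every quiet block }B.\tag{14}$$

**Step 5: the contradiction.** Take $I$ to be a small closed interval centred at $\theta^*$. There are two cases.

*Case 1: infinitely many dyadic blocks $(n,2n]$ are not quiet.* For such an $n$, let $B=(n,t]$ be the longest quiet initial block. Then $v(B)\ge\epsilon^2(\log n-4)$.

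Work under $p^*$. The event $\mathcal E_n(p^*)$ has probability tending to one, and so does the event $R\le\epsilon$. By (9) and (14), $Z_t$ is within $4\epsilon$ of the constant $\theta^*-\Phi_B(\theta^*)$ with probability tending to one.

On the other hand, (7) and the bound $|\zeta_i|\le4\epsilon$ give
$$\mathbb EZ_t=0,\qquad\mathbb EZ_t^2\ge c\,v(B),\qquad\mathbb EZ_t^4\le C\,v(B)^2 .$$
If $Z'$ is an independent copy of $Z_t$, Cauchy–Schwarz yields
$$2\mathbb EZ_t^2=\mathbb E(Z_t-Z')^2\le64\epsilon^2+o(1)\big(\mathbb E(Z_t-Z')^4\big)^{1/2}=o(v(B)).$$
This is a contradiction.

*Case 2: all late dyadic blocks are quiet.* Then $\sum_i\sigma_i^2<\infty$. The bounds (14) are summable over powers of two. By Lemma 1, on a neighbourhood of $I$,
$$\sup_{t\ge t'\ge s}\|u_{(t',t]}\|_2\to0\qquad(s\to\infty).\tag{15}$$
Under $p^*$, almost surely, $\theta_i\to\theta^*$ and only finitely many increments are truncated. The residual densities are bounded below by a multiple of $\rho$ while the state is in $I$. Lévy's Borel–Cantelli lemma therefore gives
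$$\sum_i\mathbb P_\rho\big(g_i(W,U)\ne\bar g_i(W,U)\big)<\infty.\tag{16}$$

Choose $p\in\mathcal S$ with $T(p)\in I_1\setminus I$. For large $s$, the event that $\theta_s$ lies in the middle third of $I$ has positive probability under $p^*$. It also has positive probability under $p$, since the laws of the first $s$ observations are equivalent.

Condition on this event and work under $p$. By (16) and the bound $p(\cdot+\theta)\le C\rho$ for $\theta\in I$, the probability of a truncation before the exit from $I$ tends to zero as $s\to\infty$. By (9), (15) and Doob's inequality, so does the probability of an exit without truncation during $(s,t]$, uniformly in $t$.

For large $s$, the recursion therefore stays in $I$ forever with positive probability. This contradicts $\theta_i\to T(p)$ and proves (5). ∎

### 6.4 Proofs of Corollaries 2 and 3

*Corollary 2.* Suppose that $T(p)=T(p')=\theta_0$, while $T(p'')\ne\theta_0$ for some $p''$ between $p$ and $p'$. Assume $T(p'')>\theta_0$, the other case being symmetric.

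Distinct translates of a density are linearly independent. So some translate $\tilde p$ of $p$ lies off the line through $p,p'$ and has $T(\tilde p)<\theta_0$. For each $\theta\in(\theta_0,T(p''))$, the level set in the triangle $pp'\tilde p$ meets the open segments $(p,p'')$, $(p'',p')$ and $(p'',\tilde p)$. The three points obtained are not collinear. Hence $\de T>1$ in the sense of Definition 3, and Theorem 3 gives $\beta(T)\le1/4$. ∎

*Corollary 3.* For part 2, take $X$ independent of $W$ with a fixed smooth density positive at $x$, and apply Theorem 3.

For part 1, let $K$ be a bounded, symmetric, compactly supported density. In Section 6.2, put $h=M^{-1/2}$ and multiply every increment other than the reset by $h^{-d}K((x-X)/h)$. The leaves are then those of the unnormalized density
$$p_h(w)=\int h^{-d}K\Big(\frac{x-x'}h\Big)f(x',w)\,dx' .$$
By (A4), the bounds $|p_h^{(m)}|\le C_m\rho$ hold uniformly for small $h$, and $|p_h-f(x,\cdot)|\le Ch^2\rho$.

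Thus (4) holds with $F_p$ replaced by a fixed positive multiple of $F_{p_x}$, and with error $M^{-1+o(1)}$. Lemma 2 applies with $H=\lceil h^{-d}\rceil$. The condition $\mathbb EW^2<\infty$ gives the required bound on the reset observations.

The remaining argument is unchanged, except that stage $l$ now ends by time $M^{2D+2+d/2+C\eta}$. This yields every exponent below $2/(4D+4+d)$. ∎

### 6.5 Proof of Proposition 1

For the relative-error predictor, (A3)$_1$ holds with $\psi(w)=e^{-w}-e^{-2w}$.

For the Gini mean difference, (A3)$_2$ holds with $\psi=|e^{w_1}-e^{w_2}|-1$. This functional equals $2\int G(1-G)\,dy$, where $G$ is the distribution function of $Y$. It is strictly concave under mixing, so its level sets are not convex. Theorem 2 and Corollary 2 give the exponent $1/4$.

For even $k$, put $\mu_i=\mathbb EY^i$. Then
$$\mathbb E(Y-\mathbb EY)^k=\mu_k+P(\mu_1,\dots,\mu_{k-1}),$$
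where $P$ has degree $k$ and leading term $-(k-1)\mu_1^k$. Each monomial is the expectation of a product of powers of at most $k$ independent observations. Hence (A3)$_k$ holds with $a'=k$ and $F_p(\theta)=e^{-k\theta}\mathbb E(Y-\mathbb EY)^k-1$.

On the simplex spanned by $k+1$ distinct translates of a density, $(\mu_1,\dots,\mu_k)$ are affine coordinates, by Vandermonde's determinant. For an interval of levels, $\mathcal L_\theta$ contains an open piece of the graph $\mu_k=e^{k\theta}-P$. A polynomial vanishing there is divisible by $\mu_k+P-e^{k\theta}$. So $\deg T=k$, and Corollary 1 applies. The case $k=2$ is the standard deviation.

For the expected shortfall, choose a law in $\mathcal P$ for which the density $f_0$ of $Y$ equals $C_0e^{-y}$ near its upper $\alpha$-quantile $q_0$. Take smooth functions $h_1,h_2$ of integral zero, compactly supported in $(0,\infty)\setminus\{q_0\}$. Require that $h_1$ has mass $1$ above $q_0$, and that $h_2$ is supported above $q_0$ with $\int yh_2=1$.

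For small $(\lambda_1,\lambda_2)$, the density $f_0+\lambda_1h_1+\lambda_2h_2$ has upper quantile
$$q(\lambda_1)=-\log(e^{-q_0}-\lambda_1/C_0).$$
Its expected shortfall is $(A(\lambda_1)+\lambda_2)/\alpha$, where $A'(\lambda_1)$ is a constant minus $q(\lambda_1)$. Since $A'$ is a logarithm, $A$ is not algebraic on any interval.

In a small triangle around $(0,0)$, and for an interval of levels, the level sets thus contain arcs of transcendental curves. Hence $\deg T=\infty$ and $\beta(T)=0$. The empirical expected shortfall is consistent when $\mathbb EY<\infty$, so Theorem 1 gives the last assertion. ∎

## References

[1] Bardou, O., N. Frikha, and G. Pagès (2009). Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl. 15*(3), 173–210.

[2] Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci. 38*(1), 150–164.

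[3] Ben-Or, M. and R. Cleve (1992). Computing algebraic formulas using a constant number of registers. *SIAM J. Comput. 21*(1), 54–58.

[4] Berg, T., O. Ordentlich, and O. Shayevitz (2024). Statistical inference with limited memory: a survey. *IEEE J. Sel. Areas Inf. Theory 5*, 623–644.

[5] Casalaina-Martin, S., R. Frongillo, T. Morgan, and B. Waggoner (2017). Multi-observation elicitation. *Proceedings of COLT*, PMLR 65.

[6] Dawson, C. M. and M. A. Nielsen (2006). The Solovay–Kitaev algorithm. *Quantum Inf. Comput. 6*(1), 81–95.

[7] Dürr, H.-B., M. S. Stanković, C. Ebenbauer, and K. H. Johansson (2013). Lie bracket approximation of extremum seeking systems. *Automatica 49*(6), 1538–1552.

[8] Frongillo, R. and I. A. Kash (2021). Elicitation complexity of statistical properties. *Biometrika 108*(4), 857–879.

[9] Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc. 106*(494), 746–762.

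[10] Godichon-Baggioni, A. and G. Sallé (2026). Recursive estimation of the Oja median and related simplex medians. arXiv:2611.32604.

[11] Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[12] Jones, M. C., H. Park, K. I. Shin, S. K. Vines, and S. O. Jeong (2008). Relative error prediction via kernel regression smoothers. *J. Statist. Plann. Inference 138*(10), 2887–2898.

[13] Kurzweil, J. and J. Jarník (1987). Limit processes in ordinary differential equations. *Z. Angew. Math. Phys. 38*(2), 241–256.

[14] Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

[15] Park, H. and L. Stefanski (1998). Relative-error prediction. *Statist. Probab. Lett. 40*(3), 227–236.

[16] Quan, M. and Z. Lin (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

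[17] Révész, P. (1977). How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. *Math. Operationsforsch. Statist. Ser. Statist. 8*(1), 119–126.

[18] Robbins, H. and S. Monro (1951). A stochastic approximation method. *Ann. Math. Statist. 22*(3), 400–407.

[19] Slaoui, Y. and S. Khardani (2020). Nonparametric relative recursive regression. *Depend. Model. 8*, 221–238.

[20] Steinwart, I., C. Pasin, R. Williamson, and S. Zhang (2014). Elicitation and identification of properties. *Proceedings of COLT*, PMLR 35.

[21] Zhang, T. and N. Simon (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846.
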